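# How much noise fitting can be removed? Minimax limits of factor-score correction in partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner that residualizes factor scores also fits part of their error. The resulting bias can be subtracted when the error variances do not depend on the covariates. We determine how much of it can be removed when they may vary by a fraction $\delta\le1/3$ around known averages. We assume a known simple-structure measurement model, an unrestricted covariate distribution, and conditional means spanned by $p\le c_0N$ terms, where $N$ is the sample size and $c_0<1$. For polynomial terms of fixed degree, the minimax error of estimators based on Bartlett scores is of order $N^{-1/2}+\delta p/N$, and we obtain the exact constant when the second term dominates. For fixed $\delta>0$, the root-$N$ rate is therefore lost once $p\gg\sqrt N$, whatever learner is used. Item responses from a random subsample then restore it if and only if the subsample has size at least of order $p$. For groups with $d$ regression coefficients each, and fixed $\delta>0$, the score-based rate is $N^{-1/2}+(p/N)\min(1,d/\log N)$.

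## 1. Introduction

Secondary analyses of surveys often adjust for a latent covariate through a factor score and its reported error variance. Song and Hong (2026) placed the correction of Croon (2002) inside double/debiased machine learning (DML; Chernozhukov et al., 2018). They identified a further bias, *noise fitting*, which arises because the learner fits the error in the scores. Their estimator Croon-DML-R subtracts this bias under their condition C2, which makes the error variances constant in the observed covariates. Their own empirical example rejects that constancy. Their normality theorem dispenses with C2 but requires the squared learning error of the scores to be $o_p(N^{-1/2})$, which for a regression on $p$ terms corresponds to $p=o(\sqrt N)$. We ask whether a better learner or correction can avoid both requirements.

Three lines of work bear on the question. The first treats heteroskedasticity with many regressors (Cattaneo et al., 2018; Kline et al., 2020) and assumes leverages bounded away from one. The second estimates explained variance and related quantities in high dimensions (Verzelen & Gassiat, 2018; Cai & Guo, 2020; Chen et al., 2024). Closest to our argument, Kong and Valiant (2018) showed that, with unrestricted covariate covariance, signal and noise are indistinguishable when the sample size is a small fraction of the dimension. The third concerns many categories, where extrapolation gains a logarithmic factor (Good & Toulmin, 1956; Wu & Yang, 2019). For the average treatment effect with $p$ categories, the rate is $N^{-1/2}+p/(N\log N)$ (Zeng et al., 2024; Tan & Syrgkanis, 2026). To our knowledge, the limits for a constant structural coefficient with a known error covariance have not been determined. If the latent variables were observed, least squares would estimate this coefficient at the root-$N$ rate throughout our setting.

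We make three contributions. First, we find the exact asymptotic minimax risk of score-based estimation for polynomial terms of fixed degree, when noise fitting dominates sampling error. Second, for the same terms, we determine how many item responses or additional covariate records restore the root-$N$ rate. Third, we find the rate for group-specific regressions. It shows how the logarithmic gain available for categories disappears as the number of coefficients per group approaches $\log N$.

## 2. Background and definitions

### *2.1 Structural model and Bartlett scores*

Let $Y$ be the outcome, $D$ the focal predictor, $Z$ the observed covariates, and $\eta$ a vector of $J$ latent covariates with indicators $X$. With the known item intercepts subtracted, the model is

$$D=h_D(Z)+\eta'\gamma_0+v,\qquad Y=\theta_0D+h_Y(Z)+\eta'\beta_0+e,\qquad X=\Lambda\eta+\varepsilon.\tag{1}$$

The target is $\theta_0$. With $\Theta=\mathrm{Var}(\varepsilon)$ and $B=(\Lambda'\Theta^{-1}\Lambda)^{-1}\Lambda'\Theta^{-1}$, the Bartlett scores are $S=BX=\eta+U$. Write

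$$\Omega=\mathrm{Var}(U),\qquad \Omega(Z)=\mathrm{Var}(U\mid Z),\qquad W=(Y,D,S')',\qquad \Gamma(Z)=\mathrm{Var}\{(Y,D,\eta')'\mid Z\}.$$

For a $J\times J$ matrix $E$, let $E_W=\mathrm{blockdiag}(0,0,E)$.

### *2.2 Assumptions*

**A1. Measurement model and errors.** $J$, $\Lambda$, and the positive definite $\Theta$ are fixed and known. Each indicator has exactly one nonzero loading, and each factor has at least two indicators. Moreover, $E(e\mid D,\eta,Z)=0$, and $v,\varepsilon,\varepsilon v,\varepsilon e$ have mean zero given $(\eta,Z)$.

**A2. Conditional means.** Each component of $E(W\mid Z)$ lies in the span of a known *dictionary* of $p$ linearly independent functions, with $p\le c_0N$ for a fixed $c_0<1$. The distribution of $Z$ is unrestricted.

**A3. Error variances.** $\mathrm{Var}(\varepsilon\mid Z)$ is diagonal and lies between $(1-\delta)\Theta$ and $(1+\delta)\Theta$, where $0\le\delta\le1/3$.

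**A4. Moments.** $\Gamma(Z)$ lies in a fixed compact convex set $\mathcal G$ of positive definite matrices with nonempty interior. Also, $E(Y^4+D^4+\|X\|^4\mid Z)$ is at most a fixed, sufficiently large constant.

### *2.3 Data and terminology*

From independent respondents we observe $Z_i$ for $i\le N_Z$, $W_i$ for $i\le N$, and $X_i$ for $i\le N_X$, where $N_X\le N\le N_Z$. Put $\kappa=p/N_Z$. The usual score-based analysis has $N_X=0$ and $N_Z=N$. This case includes Croon-DML and Croon-DML-R run with the true measurement parameters.

The *minimax risk* $\mathcal R$ is the infimum, over all estimators, of the largest root mean square error (RMSE) under A1–A4. A *polynomial dictionary* consists of all monomials of degree at most $r$ in $M$ covariates, with $r\ge1$ fixed. Song and Hong used $r=2$.

The constants $c,C$, and those in $\asymp$, depend only on the quantities declared fixed. Throughout, $N$ is sufficiently large.

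Let $\vartheta(\Gamma)$ be the coefficient of $D$ in the regression of $Y$ on $(D,\eta)$ under covariance $\Gamma$. We extend $\vartheta$ to a bounded Lipschitz function by first projecting its argument onto a compact convex neighborhood of $\mathcal G$ within the positive definite matrices.

## 3. Limits of the correction

### *3.1 Bias left by a degrees-of-freedom correction*

Let $H$ be the least-squares hat matrix of all $N_Z$ covariate records, $\hat p\le p$ its rank, and $Q=I-H$. With $f_1=N/N_Z$ and $f_2=N(N-1)/\{N_Z(N_Z-1)\}$, define

$$\hat F=\frac{1}{N_Z-\hat p}\Big\{\frac1{f_1}\sum_{i\le N}Q_{ii}W_iW_i'+\frac1{f_2}\sum_{i\ne j\le N}Q_{ij}W_iW_j'\Big\}-\Omega_W,\qquad \hat\theta_S=\vartheta(\hat F).\tag{2}$$

When $N_Z=N$, this estimator residualizes by least squares and subtracts $(1-H_{ii})\Omega$ for respondent $i$. It is the in-sample counterpart of Croon-DML-R. Apart from sampling error, $\hat F$ differs from a matrix with regression coefficient $\theta_0$ by

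$$-\frac1{N_Z-\hat p}\sum_{i\le N_Z}H_{ii}\{\Omega(Z_i)-\Omega\}_W.\tag{3}$$

To measure the effect of this term, let $\mathcal B_t=\{t(\sigma\Omega)_W:\sigma\text{ diagonal},\ |\sigma_j|\le1\}$. In the manner of Donoho and Liu (1991), define the modulus

$$b(t)=\tfrac12\max\{\vartheta(\Gamma_+)-\vartheta(\Gamma_-):\Gamma_\pm\in\mathcal G,\ \Gamma_+-\Gamma_-\in\mathcal B_{2t}\}.\tag{4}$$

Then $b(t)\asymp t$ on $[0,1]$, and

$$b'(0)=\max_{\Gamma\in\mathcal G}\ \sum_{j}\Omega_{jj}|\beta_j\gamma_j|\big/\sigma_v^2,\tag{5}$$

where $\beta,\gamma$, and $\sigma_v^2=\mathrm{Var}(v)$ are the values implied by $\Gamma$ (Section S1.1).

### *3.2 Exact minimax risk*

**Theorem 1 (Minimax risk without item responses).** Suppose that A1–A4 hold and $N_X=0$, and let $t=\delta\min\{1,\kappa/(1-\kappa)\}$. For a polynomial dictionary, as $p\to\infty$,

$$\{1-o(1)\}\,b(t)\ \le\ \mathcal R\ \le\ b(t)+CN^{-1/2}.\tag{6}$$

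For every dictionary, the upper bound holds and $\hat\theta_S$ has RMSE at most $b'(0)t+C(t^2+N^{-1/2})$ (Sections S1.2–S1.4).

Thus, for polynomial dictionaries with $N^{-1/2}\ll t\ll1$, the estimator $\hat\theta_S$ is asymptotically minimax, including the constant. No learner can remove even a fixed fraction of its worst-case bias.

The lower bound uses a subgroup expected to contribute slightly fewer than $p$ covariate records. Within it, variation in the scores cannot be attributed either to $E(\eta\mid Z)$ or to error. The known average $\Omega$ then fails to determine the error variance of everyone else. In this construction $E(Y\mid Z)=E(D\mid Z)=0$, so the entire difficulty comes from learning the conditional mean of the scores.

### *3.3 Item responses and additional covariate records*

For each factor $j$, choose two of its indicators, $l$ and $l'$. Let $\hat\Omega_i$ be the diagonal matrix with entries

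$$\hat\Omega_{i,jj}=S_{ij}^2-X_{il}X_{il'}/(\Lambda_{lj}\Lambda_{l'j}).$$

This is the familiar replicate-measurement device (Fuller, 1987), and $E(\hat\Omega_i\mid Z_i)=\Omega(Z_i)$. Using it to estimate (3) gives

$$\hat\theta_X=\vartheta\Big(\hat F+\frac{N_Z}{(N_Z-\hat p)N_X}\sum_{i\le N_X}H_{ii}(\hat\Omega_i-\Omega)_W\Big).\tag{7}$$

**Theorem 2 (Minimax rate with auxiliary data).** Under A1–A4, for a polynomial dictionary,

$$\mathcal R\asymp N^{-1/2}+\min\big\{\delta\kappa,\ (\kappa/N_X)^{1/2}\big\},\tag{8}$$

with $1/0=\infty$. For every dictionary, the upper bound is attained by $\hat\theta_S$ or $\hat\theta_X$, according to which term of the minimum is smaller (Sections S1.2 and S1.4).

Take $\delta>0$ fixed and $p\gg\sqrt N$. With item responses alone, the root-$N$ rate requires $N_X\gtrsim p$. With covariate records alone, it requires $N_Z\gtrsim p\sqrt N$. Both amounts suffice.

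**Proposition 1 (Asymptotic normality with item responses).** If A1–A4 hold, $N_X=N_Z=N$, and $p=o(N)$, then

$$\hat\theta_X-\theta_0=\frac1N\sum_i\frac{(v_i-U_i'\gamma_0)(e_i-U_i'\beta_0)-\gamma_0'\Omega\beta_0}{\mathrm{Var}(v)}+o_p(N^{-1/2})$$

(Section S1.2). This is the expansion of Song and Hong for known measurement parameters, now valid for $p=o(N)$ without C2.

### *3.4 Dependence on the dictionary and on leverage*

**Theorem 3 (The logarithmic gain and its disappearance).** Suppose that A1–A4 hold with $\delta>0$ fixed, $N_X=0$, and $N_Z=N$.

(a) For every dictionary,

$$c\Big(N^{-1/2}+\frac p{N\log N}\Big)\le\mathcal R\le C\Big(N^{-1/2}+\frac pN\Big).$$

(b) Suppose that $Z$ consists of a label for one of $G$ groups and $d-1$ real covariates. If each group has its own intercept and slopes, so that $p=Gd$, then

$$\mathcal R\asymp N^{-1/2}+\frac pN\min\Big\{1,\frac d{\log N}\Big\}\tag{9}$$

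(Sections S1.5–S1.6).

Both ends of (a) are therefore attained, and the number of terms alone does not determine the rate. The lower bounds also require high leverage, as the leave-out construction of Kline et al. (2020) shows.

**Proposition 2 (Few high-leverage respondents).** Suppose that A1–A4 hold and $N_Z=N$. For $0<\epsilon<1$, let $N_\epsilon=\#\{i:H_{ii}>1-\epsilon\}$. There is a score-based estimator with RMSE at most

$$C\{\epsilon^{-1}N^{-1/2}+\delta(EN_\epsilon^2)^{1/2}/N\}$$

(Section S1.2).

## 4. Discussion

When error variances depend on the covariates, noise fitting involves their leverage-weighted average, whereas a pooled measurement model reports their ordinary average. Our results quantify how well the scores can bridge this difference. For practice, they suggest inspecting the leverages first. If few are near one, a leave-out correction suffices. Otherwise, item responses should be used through (7). A data provider that cannot release items could release the $J$ diagonal entries of $\hat\Omega_i$ alongside the scores.

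The results have three limitations. They concern the worst case over covariate distributions and do not predict the error in a particular survey. The upper bounds assume known measurement parameters and correctly specified conditional means. Finally, the estimator behind (9) establishes a rate; its constants are large, and we have not studied its finite-sample behavior.

## 5. Conclusion

Under A1–A4 with fixed $\delta>0$ and no auxiliary data, no correction of Bartlett scores gives uniform root-$N$ accuracy beyond order $\sqrt N$ polynomial terms. No choice of dictionary extends this range by more than a logarithmic factor. Item responses extend it to a fixed fraction of $N$.

## Supporting Information

### S1. Theoretical derivations

***S1.1 Preliminaries***

Matrix distances use the Frobenius norm, and TV denotes total variation distance.

*Covariances.* By A1, $\mathrm{Var}(W\mid Z)=\Gamma(Z)+\Omega(Z)_W$, and all entries of $\Gamma(z)(1,-\theta_0,-\beta_0')'$ except the first vanish. Hence $\vartheta=\theta_0$ at every linear combination of the $\Gamma(z)$ sufficiently close to $\mathcal G$.

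*The modulus.* The derivative of $\vartheta$ in direction $E$ is

$$(0,1,-\gamma')\,E\,(1,-\theta,-\beta')'/\sigma_v^2.\tag{S1}$$

Because the interior of $\mathcal G$ is dense in $\mathcal G$, this gives (5). The interior contains a point with $\beta_1\gamma_1\neq0$, so $b'(0)>0$. Monotonicity of $b$ and the Lipschitz property of $\vartheta$ then give $b(t)\asymp t$. Shortening the segment between a maximizing pair gives

$$b\{(1-a)t\}\ge(1-Ca)\,b(t),\qquad 0\le a\le1.\tag{S2}$$

There is also a constant $L$ such that, for $\Gamma,\tilde\Gamma\in\mathcal G$,

$$\vartheta(\Gamma)-\vartheta(\tilde\Gamma)\le2b(t)+L\,\mathrm{dist}(\Gamma-\tilde\Gamma,\mathcal B_{2t}).\tag{S3}$$

To see this, suppose that $\Gamma-\tilde\Gamma-E\in\mathcal B_{2t}$. Let $\mathcal G$ contain the ball of radius $\rho$ about $\Gamma_0$, and put $a=\|E\|/(\rho+\|E\|)$. The matrices $(1-a)(\Gamma-E)+a\Gamma_0$ and $(1-a)\tilde\Gamma+a\Gamma_0$ are admissible in (4). They lie within $C\|E\|$ of $\Gamma$ and $\tilde\Gamma$, respectively.

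*Quadratic forms.* By polarization, it suffices to treat a fixed linear combination $y_i$ of the entries of $W_i$. Write $\omega(z)=\mathrm{Var}(y\mid Z=z)$. Take $n$ respondents with hat matrix $H$, and let $A=\mathrm{diag}(a_i)(I-H)$, where the $a_i$ depend only on the covariates. Conditionally on the covariates,

$$E(y'Ay)=\sum_iA_{ii}\omega(Z_i),\qquad \mathrm{Var}(y'Ay)\le Cn\max_ia_i^2.\tag{S4}$$

Indeed, $A$ annihilates the mean vector $m$ of $y$. Thus $y'Ay=m'A\xi+\xi'A\xi$ with $\xi=y-m$, and A4 bounds the variance by $C(\|A'm\|^2+\|A\|_F^2)$.

*Two hypotheses.* Suppose that two priors have targets $\theta_\pm$ and that their data distributions are within TV distance $\rho$. Since $(x-\theta_+)^2+(x-\theta_-)^2\ge(\theta_+-\theta_-)^2/2$,

$$\mathcal R\ge\tfrac12(1-\rho)^{1/2}|\theta_+-\theta_-|.\tag{S5}$$

Two homoskedastic normal models whose targets differ by $cN^{-1/2}$ give $\mathcal R\ge cN^{-1/2}$ for all $N_X$ and $N_Z$.

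***S1.2 Upper bounds (Theorems 1–2; Propositions 1–2)***

Imagine that $W_i$ is observed for all $N_Z$ respondents, and let $\bar\Gamma$ and $\bar\Omega$ be the averages of $\Gamma(Z_i)$ and $\Omega(Z_i)$ with weights $Q_{ii}/(N_Z-\hat p)$. Then $\bar\Gamma\in\mathcal G$ and $\vartheta(\bar\Gamma)=\theta_0$. We claim that

$$E\|\hat F-\bar\Gamma-(\bar\Omega-\Omega)_W\|^2\le C/N.\tag{S6}$$

For the full-data version of $\hat F$, this follows from (S4). By exchangeability, the scored respondents can be treated as a simple random sample, with inclusion indicators $I_i$ and $k$-fold inclusion probabilities $f_k$. Given the full data, (2) is unbiased for its full-data version. Its diagonal part has expected sampling variance at most $C/N$.

For the off-diagonal part, put $h_{ij}=H_{ij}y_iy_j$ for $i\neq j$ and $h_{ii}=0$. Sorting pairs of index pairs by their overlap and using $f_4\le f_2^2$ gives

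$$\mathrm{Var}\Big(\sum_{i,j}h_{ij}I_iI_j\Big)\le4f_3\sum_i\Big(\sum_jh_{ij}\Big)^2+2f_2\sum_{i,j}h_{ij}^2.$$

Given the covariates, $\sum_{j\ne i}H_{ij}y_j$ is independent of $y_i$. It has mean $(1-H_{ii})E(y_i\mid Z_i)$ and bounded variance. The two sums on the right therefore have expectations at most $CN_Z$ and $Cp$. Division by $f_2^2(N_Z-\hat p)^2$ yields $C(N^{-1}+pN^{-2})$, which proves (S6).

*Theorem 1.* The matrix $(\bar\Omega-\Omega)_W$ equals (3) plus a term of RMSE $O(N^{-1/2})$. The term (3) belongs to $\mathcal B_{\delta\kappa/(1-\kappa)}$, and $(\bar\Omega-\Omega)_W$ always belongs to $\mathcal B_\delta$. Hence $\varrho=\mathrm{dist}(\hat F-\bar\Gamma,\mathcal B_t)$ satisfies $E\varrho^2\le C/N$. A Taylor expansion using (S1) gives the bound for $\hat\theta_S$.

For (6), use

$$\tilde\theta=\max_{\Gamma\in\mathcal G}\{\vartheta(\Gamma)-L\,\mathrm{dist}(\hat F-\Gamma,\mathcal B_t)\}-b(t).$$

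Taking $\Gamma=\bar\Gamma$ gives $\tilde\theta\ge\theta_0-b(t)-L\varrho$. For every $\Gamma$, we have $\mathrm{dist}(\Gamma-\bar\Gamma,\mathcal B_{2t})\le\varrho+\mathrm{dist}(\hat F-\Gamma,\mathcal B_t)$. Thus (S3) gives $\tilde\theta\le\theta_0+b(t)+L\varrho$.

*Theorem 2.* By random sampling and $E(\hat\Omega_i\mid Z_i)=\Omega(Z_i)$, the added term in (7) estimates the negative of (3). Its mean square error is at most $CE(H_{11}^2)/N_X\le C\kappa/N_X$. Together with (S6), this proves the upper bound.

*Proposition 1.* With $\xi_i=W_i-E(W_i\mid Z_i)$, the argument of $\vartheta$ in (7) is

$$\frac1{N-\hat p}\Big\{\sum_i(\xi_i\xi_i'-\Omega_W)-\sum_{i,j}H_{ij}\xi_i\xi_j'+\sum_iH_{ii}(\hat\Omega_i)_W\Big\}.$$

The last two terms together have conditional mean $-\sum_iH_{ii}\Gamma(Z_i)$ and conditional variance $O(p)$. The argument is therefore

$$\Gamma^*+N^{-1}\sum_i(\xi_i\xi_i'-E\xi\xi')+o_p(N^{-1/2}),\qquad \Gamma^*=\frac{NE\Gamma(Z)-\sum_iH_{ii}\Gamma(Z_i)}{N-\hat p}.$$

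Here $\Gamma^*=E\Gamma(Z)+o(1)$ and $\vartheta(\Gamma^*)=\theta_0$. Equation (S1) gives the expansion.

*Proposition 2.* In (S4), take $a_i=1/\max(1-H_{ii},\epsilon)$. Then $1-H_{ii}\le A_{ii}\le1$, and $A_{ii}=1$ for all but $N_\epsilon$ indices. Symmetrize $\sum_{i,j}A_{ij}W_iW_j'/\mathrm{tr}A$, subtract $\Omega_W$, and apply $\vartheta$. The bound follows from (S4), because $\mathrm{tr}A\ge N-p$ and $\sum_iA_{ii}\{\Omega(Z_i)-\Omega\}$ differs from a centered independent sum by at most $C\delta N_\epsilon$.

***S1.3 Covariates that conceal a linear signal***

Let $O$ be a uniformly distributed $k\times J$ matrix with orthonormal columns. For $V\in\mathbb R^J$ and an independent standard normal vector $g$, put

$$z=(I-OO')g+\epsilon OV.\tag{S7}$$

Then $V=O'z/\epsilon$ is exactly linear in $z$. This is a version of the negatively spiked covariance model (cf. Bandeira et al., 2020).

**Lemma S1.** Fix $V_1,\dots,V_n$ with $n\le k-J-1$, and generate $z_1,\dots,z_n$ by (S7) with a common $O$. Their joint distribution is within TV distance

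$$\epsilon^2\sum_i\|V_i\|^2\big/(k-J+1-n)^{1/2}$$

of the distribution obtained when all $V_i=0$.

*Proof.* First let $J=1$. An orthogonal transformation of the $n$ observations reduces the problem to $V_2=\dots=V_n=0$ and preserves $\sum_iV_i^2$. Condition on $z_2,\dots,z_n$. By rotation invariance, $O$ is uniform on the unit sphere of their orthogonal complement, which has dimension $k-n+1$.

The projection of $z_1$ onto their span is standard normal. Independently, its projection onto the complement is spherically symmetric, with squared length $\chi^2_{k-n}+\epsilon^2V_1^2$. Only this length depends on $V_1$. Shifting a unimodal density by $h$ changes it in TV by at most $h$ times its maximum. For $m\ge2$, the $\chi^2_m$ density is at most $m^{-1/2}$. This proves the case $J=1$.

For general $J$, set the coordinates of the $V_i$ to zero one at a time. At each step, condition on the other columns of $O$ and apply the first case in their orthogonal complement, of dimension $k-J+1$. ∎

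***S1.4 Lower bounds for polynomial dictionaries (Theorems 1–2)***

Fix $a\in(0,1/2]$. Put $\pi=(1-a)\min(\kappa,1/2)$ and $t'=\delta\pi/(1-\pi)$, so that $(1-2a)t\le t'\le\delta$. Choose a maximizing pair $\Gamma_\pm=\Gamma_0\pm t'(\sigma\Omega)_W$ for $b(t')$.

*Covariates.* For each $(r-1)$-subset $T$ of $\{1,\dots,M\}$, let $k_T=M-\max T$, with $\max\emptyset=0$. Keep the subsets with $k_T\ge\sqrt M$ and call them cells. The sum of $k_T$ over all subsets is $\binom Mr$, so the sum over cells is $\{1-o(1)\}p$.

With probability $1-\pi$, set $Z=0$. Otherwise, select a cell with probability proportional to $k_T$. Draw $z\in\mathbb R^{k_T}$ by (S7), with $V$ uniform on $\{\pm1\}^J$ and a matrix $O_T$ belonging to that cell. Under the prior, the $O_T$ are independent and uniform. Set $Z=1_T+\alpha(0,z)$, where $1_T$ is the indicator vector of $T$ and $z$ occupies the last $k_T$ coordinates. Denote these coordinates of $Z$ by $Z_{>T}$.

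The components of

$$f(Z)=(\alpha\epsilon)^{-1}\sum_T\Big(\prod_{l\in T}Z_l\Big)O_T'Z_{>T}$$

lie in the span of the dictionary, and $f(0)=0$. Each monomial is a product of $r$ distinct coordinates. On cell $T$, it vanishes or has a factor $\alpha^2$ unless it consists of $T$ and one later coordinate. In that case it belongs to summand $T$.

Replace $z$ by zero when $\|z\|>\alpha^{-1/4}$. Then $f=0$ at truncated draws and $f=V+O(\alpha^{1/2})$ at the other draws in the cells, as $\alpha\to0$ with everything else fixed. In particular, $f$ is bounded by a constant when $\alpha$ is small.

*Responses.* Under hypothesis $\pm$, draw $(Y,D,\zeta')'\sim N(0,\Gamma_\pm)$ independently of $Z$, and set $\eta=q(Z)+\zeta$. Model (1) holds with $\theta_0=\vartheta(\Gamma_\pm)$, $h_D=-q'\gamma_0$, and $h_Y=-q'\beta_0$. Give $U_j$ conditional variance $s_j\Omega_{jj}$, where

$$s_j=1\mp t'\sigma_j\ \text{ outside the cells},\qquad s_j=1\pm\delta\sigma_j\ \text{ in the cells}.$$

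Then $Es_j=1$ and $|s_j-1|\le\delta$. (For $r=1$, omit the truncation, since $f=V$ exactly. In every case, cell membership is then a function of $Z$.)

Outside the cells, $U_j$ is normal. Put $\Delta_j=2(\delta+t')|\sigma_j|\Omega_{jj}$, and distinguish two cases.

- If $\pm\sigma_j<0$, let $q_j=\sqrt{\Delta_j}f_j$, and let $U_j$ be normal in the cells.
- Otherwise, let $q_j=0$. In the cells, let $U_j$ be $\sqrt{\Delta_j}$ times a fresh random sign plus an independent normal variable. The latter has variance $\{1-(\delta+2t')|\sigma_j|\}\Omega_{jj}\ge0$.

Let $\Lambda_j$ and $\Theta_j$ be the blocks for factor $j$. Define its item errors as $\Lambda_jU_j+\sqrt{s_j}R_j$, with $R_j\sim N(0,\Theta_j-\Omega_{jj}\Lambda_j\Lambda_j')$. All these draws are independent given $Z$. The item errors have covariance $s_j\Theta_j$, and the Bartlett weights annihilate $R_j$. Thus A1–A4 hold.

*Indistinguishability.* Let $C_0=\Gamma_0+\Omega_W$ and $\Delta=\mathrm{diag}(\Delta_j)$. Outside the cells, $W\sim N(0,C_0)$ under both hypotheses. Within them, up to a TV error that vanishes with $\alpha$,

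$$W=\xi+(0,0,(\Delta^{1/2}\tilde V)')',\qquad \xi\sim N(0,C_0-\Delta_W/2).$$

Each coordinate of $\tilde V$ is either the corresponding coordinate of $V$ or a fresh sign.

Cell $T$ receives at most $\{1-a+o(1)\}k_T$ covariate records in expectation. By Chernoff's inequality, every cell receives at most $(1-a/2)k_T$, except with probability $M^{r-1}e^{-ca^2\sqrt M}=o(1)$. Take $\epsilon=1/p$, condition on the cell labels, and apply Lemma S1 in each cell. At total TV cost $o(1)$, the covariates become independent of all the signs. The two distributions of scores, outcomes, predictors, and covariates then coincide.

Equation (S5) gives $\mathcal R\ge\{1-o(1)\}b(t')$. Applying (S2) and letting $a\to0$ proves Theorem 1. For $r=1$, Lemma S1 allows any $\epsilon^2=o(p^{-1/2})$. The condition number of $\mathrm{Var}(Z)$ then need only grow faster than $\sqrt p$.

*Item responses.* Take $a=1/2$ and replace $\delta$ by $\delta_1=\min\{\delta,c(N_X\kappa)^{-1/2}\}$. Beyond the scores, the items reveal only the vectors $\sqrt{s_j}R_j$. Their Kullback–Leibler divergence between the hypotheses, averaged over the labels, is at most

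$$CN_X(\pi\delta_1^2+t'^2)\le CN_X\kappa\delta_1^2\le1/2$$

for small $c$. By Pinsker's inequality, the TV distance is at most $1/2+o(1)$. Hence $\mathcal R\ge c\,b(t')\ge c\,\delta_1\kappa$ for large $p$. For bounded $p$, the term $N^{-1/2}$ dominates (8). This proves Theorem 2.

***S1.5 Lower bounds by moment matching (Theorem 3)***

We may assume $p\ge\sqrt N$. We use a reference point and $G_0$ cells. Each cell carries an independently drawn sign function $V(Z)$ that lies in the span of the dictionary and vanishes at the reference point and in the other cells. For up to $n_0$ respondents in a cell, the signs will be within TV distance $N^{-2}$ of fresh signs independent of the covariates.

For (a), choose $p$ points at which the dictionary matrix is invertible. One is the reference point, and each of the others is a cell with a single random sign. Thus $G_0=p-1$ and $n_0=1$. This also covers (b) for $d\le4$.

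For (b) with $d\ge5$, use (S7) with one direction and small $\epsilon$ in each group. Take the reference point in group 1 with all covariates zero. Lemma S1 gives $G_0=G$ and $n_0=d-3$.

*Models.* Declare each cell high ($\chi=1$) or low ($\chi=-1$), put $\chi=0$ at the reference point, and let $\rho=E\chi(Z)$. Fix an interior point $\Gamma_0$ of $\mathcal G$ with $\beta_1\gamma_1\ne0$ and a sufficiently small constant $0<\Delta\le\delta\Omega_{11}$. Let $E_1$ be the matrix with a single unit entry at the variance of $\eta_1$. Build the responses as in Section S1.4, with

$$\Gamma=\Gamma_0+\rho\Delta E_1/2,\qquad \mathrm{Var}(U_1\mid Z)=\Omega_{11}+(\chi-\rho)\Delta/2.$$

In low cells, $q_1=\sqrt\Delta\,V(Z)$. In high cells, $U_1$ contains $\sqrt\Delta$ times a fresh sign. All other conditional means vanish, all remaining errors are normal, and the other factors are homoskedastic.

Assumptions A1–A4 hold. The normal part of $W$ has covariance $\Gamma_0+\Omega_W$ at the reference point and $\Gamma_0+\Omega_W-\Delta E_1/2$ in every cell. Neither depends on $\rho$. By (S1), however, $\theta_0$ is monotone in $\rho$, with slope bounded away from zero.

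*A signed measure.* Put $K=\lceil2\log N\rceil$ and first suppose $n_0\le K$. Let $a=10^{-4}n_0^2/K$ and $I=[a,K/16]$. We use the small size of incomplete polynomials near zero (Lorentz, 1977).

Let $g\in\mathrm{span}\{1,\lambda^{n_0},\dots,\lambda^K\}$ satisfy $|g|\le1$ on $I$. Bernstein's growth inequality states that a polynomial of degree at most $K$, bounded by one on $[-1,1]$, is at most $|x+\sqrt{x^2-1}|^K$ in modulus at complex $x$, with the branch of larger modulus. This is at most $\exp(K\sqrt{2|x-1|})$. After rescaling, it gives $|g|\le2^{n_0}$ on the disc $|\lambda|\le16a$. Schwarz's lemma then gives $|g(a)-g(0)|\le2\cdot8^{-n_0}$, so $|g(0)|\le2$.

By the Hahn–Banach theorem, evaluation at zero on this span is represented by a signed measure $\nu$ on $I$ with $|\nu|(I)\le2$. Following the change of measure of Wu and Yang (2019), set $\mu(d\lambda)=a\,\nu(d\lambda)/(2\lambda)$. Then

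$$|\mu|(I)\le1,\quad \int\lambda\,d\mu=\frac a2,\quad \int\lambda\,d|\mu|\le a,\quad \int\lambda^l\,d\mu=0\quad(n_0<l\le K).$$

Expanding the exponential yields

$$\sum_{j>n_0}\Big|\int e^{-\lambda}\frac{\lambda^j}{j!}\,d\mu\Big|\le\sum_{l>K}\frac{(K/8)^l}{l!}\le e^{-K}.\tag{S8}$$

If $n_0>K$, instead put $a=n_0/8$ and let $\mu$ be the unit mass at $a/2$. A Poisson tail bound again bounds the left side of (S8) by $e^{-K}$.

*Priors.* Draw cell intensities $\lambda_g$ independently from $|\mu|$, with any remaining probability placed at zero. Under prior $\pm$, let $\chi_g=\pm(d\mu/d|\mu|)(\lambda_g)$. Give the reference point intensity $2N$, and normalize the intensities to obtain the distribution of $Z$. A Poisson sample with these intensities supplies $N$ independent observations, except with probability $e^{-cN}$. It therefore suffices to compare the Poisson experiments.

In these experiments the cells are independent. Counts $j\le n_0$ contribute at most $N^{-2}$ to the TV distance for a cell. Larger counts contribute at most $e^{-K}$, by (S8). The total distance is $O(1/N)$.

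Finally, $\rho=\sum_g\chi_g\lambda_g/(2N+\sum_g\lambda_g)$, and the numerator has mean $\pm G_0a/2$. If $n_0>K$, it is deterministic and $\sum_g\lambda_g\le N$. Otherwise, its variance is at most $G_0aK/16=o(G_0^2a^2)$, and Markov's inequality gives $\sum_g\lambda_g\le N$ with probability at least $.99$.

In both cases, $\pm\rho\ge G_0a/(12N)$ with prior probability at least $.9$. An estimator with RMSE below a small multiple of $G_0a/N$ would thus distinguish the priors. Hence $\mathcal R\ge cG_0a/N$, which gives both lower bounds.

***S1.6 Extrapolation for group-specific regressions (Theorem 3)***

Theorem 1 gives the upper bound in (a). Put $K=c_1\log N$ for a small constant $c_1$. If $d>K/4$, part (a) also gives the upper bound in (b), so assume $d\le K/4$.

Since $\theta_0=\vartheta\{E\,\mathrm{Var}(W\mid Z)-\Omega_W\}$, it suffices to estimate $E\omega(Z)$ for scalar $y$. Extract three independent Poisson samples of mean size $n=N/4$. The data suffice except with exponentially small probability, which is negligible because $\vartheta$ is bounded.

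Fix a group. Let $\Pi_1,\Pi_2,\Pi_3$ be its three samples, $\mu$ their common covariate intensity, and $x\in\mathbb R^d$ a respondent's vector of terms. We construct an estimator of $\int\omega\,d\mu$ with

$$|\text{bias}|\le Cd^2/K,\qquad \text{variance}\le C\Big(\int d\mu+C^K\Big).\tag{S9}$$

We use the multivariate Mecke formula (Last & Penrose, 2018, Theorem 4.4). It equates an expected sum over distinct $k$-tuples of a Poisson process with the $\mu^k$-integral of the expected summand when that tuple is added to the process.

*Step 1: Low leverage.* Let $\mathcal H$ be the set of covariate values that would have leverage above $1/2$ if added to $\Pi_1$, and put $\lambda=\mu(\mathcal H)$. On $\Pi_1$, form $T_1=y'Ay$ as in (S4), with $a_i=(1-H_{ii})^{-1}$ when $H_{ii}\le1/2$ and $a_i=0$ otherwise. The Mecke formula gives $ET_1=E\int_{\mathcal H^c}\omega\,d\mu$. At most $2d$ points receive zero weight, so $\mathrm{Var}(T_1)\le C(\int d\mu+d^2)$.

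We also have

$$E\lambda^2\le16d^2.\tag{S10}$$

Indeed, $E\lambda^2$ is the expected number of ordered pairs in $\Pi_1$ in which each member has leverage above $1/2$ after the other is deleted. The leverage of point $i$ is the maximum of $f(x_i)^2/\sum_lf(x_l)^2$ over linear functions $f$. Hence one member of such a pair has leverage above $1/4$ in the full sample. There are at most $4d$ choices for that member, $2d$ for its partner, and two orders.

*Step 2: Pivot sets.* Condition on $\Pi_1$. From now on, restrict $\mu$, $\Pi_2$, and $\Pi_3$ to $\mathcal H$, and let $\tau=\int_{\mathcal H}\omega\,d\mu$. Attach independent uniform marks to the points to break ties.

For a finite set $F$, run Gaussian elimination with partial pivoting on its vectors $x$. At each coordinate, select the point with the largest absolute residual entry and eliminate that entry from the remaining points. Skip the coordinate if all those entries vanish. Let $\mathrm{piv}(F)$ be the set of at most $d$ selected points.

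Call $P$ a *pivot set* if $\mathrm{piv}(P)=P$, and define its violators by

$$\mathcal V(P)=\{x:x\in\mathrm{piv}(P\cup\{x\})\}.$$

A point's residual depends only on that point and the earlier pivots. By induction over the coordinates, deleting nonpivots does not change the run. The same induction shows that, for $P\subset F$, we have $\mathrm{piv}(F)=P$ exactly when $P$ is a pivot set and $F\setminus P$ contains no violator.

Let $\mathsf m$ be the measure $\sum_{k\le d}\mu^k/k!$ restricted to pivot sets, and put $v(P)=\mu\{\mathcal V(P)\}$. Applying the Mecke formula at intensity $s\mu$, for $s>0$, gives

$$\int s^{|P|}e^{-sv(P)}\,d\mathsf m=1,\qquad \int s^{|P|}e^{-sv(P)}v(P)\,d\mathsf m\le\frac ds.\tag{S11}$$

The identity says that the sample selects exactly one pivot set. For the inequality, $s$ times its left side is the expected number of points that violate the pivots of the remaining sample. Every such point is a pivot of the full sample. This counting argument follows Clarkson and Shor (1989) and Gärtner and Welzl (2001).

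All elimination multipliers are at most one in absolute value. A nonviolator can therefore be written as $x=\sum_{i\in P}\alpha_ix_i$ with $\sum_i|\alpha_i|\le2^d$. Put $\hat y_P(x)=\sum_{i\in P}\alpha_iy_i$. For a nonviolator outside $P$, the product $y\{y-\hat y_P(x)\}$ has conditional mean $\omega(Z)$.

*Step 3: Extrapolation.* Let $\#P$ be the number of violators in $\Pi_3\setminus P$. For complex $w$ with $\mathrm{Re}\,w>0$, define

$$\hat g(w)=\sum_{\text{pivot sets }P\subset\Pi_3}w^{-|P|}(1-w^{-1})^{\#P}\sum_{i\in\Pi_3\setminus(P\cup\mathcal V(P))}y_i\{y_i-\hat y_P(x_i)\}.$$

The Mecke formula and independence on disjoint regions give

$$g(w)=E\hat g(w)=\int w^{-|P|}e^{-v(P)/w}\Big(\tau-\int_{\mathcal V(P)}\omega\,d\mu\Big)d\mathsf m.$$

This is an entire function of $1/w$, and the identity in (S11) extends to complex $s$. The inequality in (S11), at $s=\mathrm{Re}(1/w)$, therefore yields

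$$|g(w)-\tau|\le Cd\,(\mathrm{Re}\,w)\,\big(|w|/\mathrm{Re}\,w\big)^{d+2}.\tag{S12}$$

The bias is small near zero, whereas the weights in $\hat g$ are at most one in modulus on $\mathrm{Re}\,w=1$. A contour integral exploits both facts; Polyanskiy and Wu (2019) use related complex-analytic arguments for species problems. Put $j=2d+2\le K$ and

$$\hat\tau=\frac{j!}{2\pi iK^j}\int_{\mathrm{Re}\,w=1}\hat g(w)\,e^{Kw}w^{-j-1}\,dw.$$

The kernel integrates to one, and $\hat\tau$ is real by conjugate symmetry. After taking expectations, move the contour to $w=(j/K)(1+iu)$. This is permitted because $g$ is bounded and analytic between the two lines. By (S12),

$$|E\hat\tau-\tau|\le\frac{Cdj}{K}\,\frac{j!\,e^j}{j^j}\int_{\mathbb R}(1+u^2)^{-(d+1)/2}du\le\frac{Cd^2}K,$$

because $j!e^j/j^j\le C\sqrt d$ and the integral is at most $C/\sqrt d$.

*Step 4: Variance.* If $|\Pi_3|=m$, the number of pivot sets is at most $\sum_{k\le d}\binom mk\le20^d(21/20)^m$. Minkowski's inequality and A4 give $E(\hat\tau^2\mid m)\le C^K(3/2)^m$. Hence $E\hat\tau^2\le C^Ke^{\lambda/2}$.

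Set $T_2=\hat\tau\,1\{|\Pi_2|\le K\}$. Since $\Pr(|\Pi_2|\le K)\le2^Ke^{-\lambda/2}$, we have $ET_2^2\le(2C)^K$. Since $\Pr(|\Pi_2|>K)\le\lambda/K$ and $\tau\le C\lambda$, the conditional bias of $T_2$ is at most $C(d^2+\lambda^2)/K$. Averaging over $\Pi_1$ and using (S10) proves (S9) for $T_1+T_2$.

Finally, sum over the independent groups and divide by $n$. The RMSE is at most

$$C\Big\{N^{-1/2}+\frac{Gd^2}{NK}+\frac{(GC^K)^{1/2}}N\Big\}.$$

Choose $c_1$ so that $C^K\le N^{1/4}$. The last term is then dominated by the first if $G\le N^{3/4}$ and by the second otherwise. This proves (9).
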